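# Minimax rates for binary regression under distribution uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary regression in which the intercept moves within a bounded interval, may depend on the past, and is constant on at most $k$ unknown consecutive groups, where $1\le k\le n$. Nothing is assumed about the group sizes or the change points. For logistic regression with bounded continuous covariates, we prove that the local minimax rate for the regression coefficients is, up to constant factors,
$$n^{-1/2}\lambda^{\omega}\log\lambda,\qquad \lambda=e+k/\sqrt n .$$
The exponent $\omega\in(0,1)$ is an explicit ratio of elliptic integrals. In particular, the coefficients can be estimated at a polynomial rate even when every observation has its own intercept. The rate is attained by a new method, the Pair Score with Conformal Weights (PSCW), which adapts to unknown $k$ at the cost of a factor $\log\lambda$. We also show that the exponent is $0$ for the complementary log-log link and $1$ for the probit link.

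## 1 Introduction

In many applications of generalized linear models (GLMs), the intercept varies for reasons that are not recorded. For linear and Poisson regression, averaging over an intercept that is independent of the covariates leaves the slope unchanged. For binary regression it does not (Gail et al., 1984). This has led to the common view that the size of a logistic coefficient cannot be separated from the amount of unobserved heterogeneity (Mood, 2010).

The theory of sublinear expectation (Peng, 2019) describes such an intercept by a whole family of distributions, restricted only by an interval of possible values. Regression methods in this framework usually assume that the data consist of $k$ homogeneous samples (Lin et al., 2016; Li and Yang, 2026a).

Li and Yang (2026b) brought this approach to GLMs. Their Firth-corrected estimator fits one intercept in each window of $n_0$ observations. They prove that it is $\sqrt n$-consistent when every change point is a multiple of $n_0$ and $n_0/n^{1/4}\to\infty$. Thus the analyst must know in advance a partition of the data into long homogeneous windows. This leaves open what can be learned about the coefficients under distribution uncertainty itself.

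We answer this question for every $k$. With $\lambda=e+k/\sqrt n$, the local minimax rates are as follows.

| Link | Rate | Precision |
|---|---|---|
| complementary log-log | $n^{-1/2}$ | up to $n^{o(1)}$ |
| logit | $n^{-1/2}\lambda^{\omega}\log\lambda$, with $0<\omega<1$ | up to constants |
| probit | $n^{-1/2}\lambda$ | up to powers of $\log n$ |

The logistic case is the main result. Conditioning on adjacent pairs, as in Chamberlain (1980), leaves a bias that can be of order $k/n$, which corresponds to the exponent $1$. The optimal exponent is strictly smaller, and it remains informative at $k=n$.

The closest earlier results concern independent draws from an unknown mixing distribution. Follmann and Lambert (1989) and Butler and Louis (1997) study nonparametric mixtures of binary regressions, and the latter give conditions for identifiability and consistency. Cui and Xu (2026) quantify the failure of identifiability with finitely many binary items. Ishwaran (1996, 1999) and Butucea and Matias (2005) show that structural parameters of semiparametric mixtures, such as scales, can have rates slower than $n^{-1/2}$. To our knowledge, neither the dependence on $k$ nor the exponent $\omega$ has been determined before.

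Several of our tools are borrowed. The pair score is of Mantel–Haenszel (1959) type, and its bias has the product form found in doubly robust estimation of odds ratios (Tchetgen Tchetgen et al., 2010). Choosing weights that remove a latent effect is the idea of functional differencing (Bonhomme, 2012). Harmonic measure is known to govern the stability of analytic continuation (Trefethen, 2020), and Polyanskiy and Wu (2019) use complex analysis to find minimax rates in other mixture problems. We also use average derivatives (Stoker, 1986), series regression (Newey, 1997), and the selection rule of Lepski (1991).

Section 2 sets up the model and defines $\omega$. Section 3 constructs the estimator, Section 4 states the results, and Section 5 concludes. The Appendix contains all proofs.

## 2 Background and model setup

### 2.1 Binary regression with distribution uncertainty

Let $F$ be the inverse link. We consider $\sigma(s)=e^s/(1+e^s)$ (logit), $\Phi(s)$ (probit), and $1-\exp(-e^s)$ (complementary log-log). Let $\mathcal A=[a_1,a_2]$, with $a_1<a_2$, be a known interval containing the intercepts. Their actual range may be smaller and is unknown.

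**Assumption 1.** There is a filtration $(\mathcal F_i)_{i=0}^n$ to which the observations $(\mathbf x_i,y_i)\in\mathbb R^p\times\{0,1\}$ are adapted. The intercept $\nu_i\in\mathcal A$ is $\mathcal F_{i-1}$-measurable, $\mathbf x_i$ has law $Q$ and is independent of $\mathcal F_{i-1}$, and
$$P(y_i=1\mid\mathcal F_{i-1},\mathbf x_i)=F(\mathbf x_i^\top\boldsymbol\beta+\nu_i).$$
At most $k-1$ indices $i<n$ satisfy $\nu_i\ne\nu_{i+1}$.

Deterministic intercepts give the $k$-sample model of Li and Yang (2026b). When $k=n$, an adversary may choose each intercept after seeing all earlier data.

**Assumption 2.** The unknown law $Q$ is supported on a known compact convex set $\mathcal X$ with nonempty interior. On $\mathcal X$, it is at least $c_0>0$ times Lebesgue measure.

**Assumption 3.** $\boldsymbol\beta\in\mathcal B=\{\mathbf b:\tau_1\le\|\mathbf b\|\le\tau_2\}$, where $0<\tau_1<\tau_2<\infty$.

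We write $\tau=\|\boldsymbol\beta\|$ and $\mathbf u=\boldsymbol\beta/\tau$. All stochastic orders refer to the upper probability of the model. That is, $\xi_n=O_P(a_n)$ means
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup P(|\xi_n|>Ma_n)=0,$$
where the supremum is over all $k$, $\boldsymbol\beta$, $Q$ and intercept processes allowed by Assumptions 1–3. The symbol $o_P$ is uniform in the same sense.

### 2.2 The exponent

To $\mathbf b\in\mathcal B$ we associate the two real intervals
$$E=[z_1,z_2]=\{e^{\mathbf x^\top\mathbf b}:\mathbf x\in\mathcal X\},\qquad K=[-t_2,-t_1]=\{-e^{-\nu}:\nu\in\mathcal A\}.$$
With $z=e^{\mathbf x^\top\mathbf b}$ and $t=e^{-\nu}$, the logistic mean is $z/(z+t)$. It is observed on $E$, and its pole lies in $K$. Put
$$R(z)=(z-z_1)(z-z_2)(z+t_1)(z+t_2),\qquad \ell(v,v')=\int_v^{v'}\frac{dz}{\sqrt{|R(z)|}},$$
and define
$$\omega=\frac{\min\{\ell(0,z_1),\,\ell(z_2,\infty)\}}{\ell(-t_1,z_1)},\qquad \rho=\exp\Big\{-\frac{\pi\ell(-t_1,z_1)}{\ell(z_1,z_2)}\Big\},\qquad \vartheta(z)=\frac{\pi\ell(z_1,z)}{\ell(z_1,z_2)}.\tag{1}$$
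Both $\omega$ and $\rho$ lie in $(0,1)$. They are smooth in $(z_1,z_2)$, and hence Lipschitz in $\mathbf b\in\mathcal B$. Our rate is
$$r_n=r_n(\boldsymbol\beta,k)=n^{-1/2}\lambda^{\omega(\boldsymbol\beta)}\log\lambda,\qquad\lambda=e+k/\sqrt n .$$

**Example 1.** Suppose that $\mathcal A$ and the range of $\mathbf x^\top\boldsymbol\beta$ are both $[-a,a]$. The symmetries $z\mapsto-z$ and $z\mapsto1/z$ give $\omega=1/2$. Then $r_n\asymp k^{1/2}n^{-3/4}\log\lambda$ for $k\ge\sqrt n$. For unrestricted intercepts, $r_n\asymp n^{-1/4}\log n$.

## 3 Methodology

### 3.1 The pair score

Take the logit link, and label two adjacent observations by $-$ and $+$. For deterministic intercepts,
$$\mathbb E\big[(1-y^-)y^+e^{-\boldsymbol\beta^\top\mathbf x^+}-y^-(1-y^+)e^{-\boldsymbol\beta^\top\mathbf x^-}\,\big|\,\mathbf x^-,\mathbf x^+\big]=\frac{e^{\nu^+}-e^{\nu^-}}{(1+e^{\boldsymbol\beta^\top\mathbf x^-+\nu^-})(1+e^{\boldsymbol\beta^\top\mathbf x^++\nu^+})}.$$
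Only pairs that contain a change point are biased. We integrate over $\mathbf x^+$ against a weight that oscillates like $\cos(m\vartheta)$. This reduces the bias of each such pair to order $\rho^m$, whatever its intercepts are.

An error in the length of $\boldsymbol\beta$ replaces $z$ by a power $z^\gamma$, which has branch points at $0$ and $\infty$. The same weight shrinks this signal only to order $\rho^{\omega m}/m$. Balancing the bias $\rho^mk/n$ against the noise $n^{-1/2}$ leads to $r_n$.

### 3.2 Our approach: PSCW

After discarding at most three observations, let $n=4N$. By a *polynomial fit* we mean least squares regression on polynomials of total degree at most $D=\lceil\log^2n\rceil$. The fit is set to zero if it is not unique. All minimizers are chosen measurably.

**Step 1. The pilot estimator.** Let $\hat g$ be the polynomial fit of $y_i$ on $\mathbf x_i$ for $i\le2N$. Fix a nonzero smooth function $\psi\ge0$ supported in the interior of $\mathcal X$. Let $\tilde{\mathbf u}$ be a unit vector in the direction of $-\int\hat g\,\nabla\psi\,d\mathbf x$. Write
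$$F_{\mathbf b,G}(\mathbf x)=\int F(\mathbf x^\top\mathbf b+\nu)\,dG(\nu).$$
Let $(\tilde\tau,\tilde G)$ minimize $\sup_{\mathcal X}|\hat g-F_{b\tilde{\mathbf u},G}|$ over $b\in[\tau_1,\tau_2]$ and probability measures $G$ on $\mathcal A$. Denote the values of (1) at $\tilde\tau\tilde{\mathbf u}$ by $\tilde\omega$ and $\tilde\rho$.

**Step 2. The weighted pair score.** For $1\le i\le N$, label observation $2N+2i-1$ by $(\mathbf x_i^-,y_i^-,\nu_i^-)$ and observation $2N+2i$ by $(\mathbf x_i^+,y_i^+,\nu_i^+)$. For $b\in[\tau_1,\tau_2]$, let $\hat g_b$ be the polynomial fit on $\mathbf x_i^+$ of
$$Z_i(b)=(1-y_i^-)y_i^+e^{-b\tilde{\mathbf u}^\top\mathbf x_i^+}-y_i^-(1-y_i^+)e^{-b\tilde{\mathbf u}^\top\mathbf x_i^-}.$$
Put $s=\tilde{\mathbf u}^\top\mathbf x$ and $z=e^{bs}$. Let $\operatorname{vol}(s)$ be the $(p-1)$-dimensional volume of the section of $\mathcal X$ at level $s$, taken to be $1$ if $p=1$. With $z_1,z_2,\vartheta$ computed at $b\tilde{\mathbf u}$, define
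$$W_{m,b}(\mathbf x)=\frac{bz\,\cos(m\vartheta(z))\,\sin^{2p}\vartheta(z)}{\pi\operatorname{vol}(s)\sqrt{(z-z_1)(z_2-z)}},\qquad \Psi_m(b)=\int_{\mathcal X}W_{m,b}\,\hat g_b\,d\mathbf x .$$
Let $\hat b_m$ minimize $|\Psi_m(b)|$ over $\mathcal W=\{b\in[\tau_1,\tau_2]:|b-\tilde\tau|\le1/\log n\}$.

**Step 3. The choice of frequency.** Let $m_0$ be a sufficiently large constant, depending only on $\mathcal X,\mathcal A,\mathcal B$. Let $m(k)$ be the smallest odd integer that is at least $\max\{m_0,\log\lambda/\log(1/\tilde\rho)\}$. When $k$ is known, set
$$\hat{\boldsymbol\beta}_k=\hat b_{m(k)}\tilde{\mathbf u}.$$
When $k$ is unknown, put $d_m=n^{-1/2}m^2\tilde\rho^{-\tilde\omega m}$. Let $\hat m$ be the smallest odd $m\in[m_0,m(n)]$ such that $|\hat b_m-\hat b_{m'}|\le d_{m'}$ for all odd $m'\in[m,m(n)]$. Set
$$\hat{\boldsymbol\beta}=\hat b_{\hat m}\tilde{\mathbf u}.$$

## 4 Theory

Assumptions 1–3 are in force throughout. We begin with the pilot estimator.

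**Proposition 1 (Accuracy of the pilot estimator).** For all three links, $\|\tilde{\mathbf u}-\mathbf u\|=O_P(n^{-1/2})$. For the logit link, $\tilde\tau-\tau=O_P(n^{-c})$ for some $c>0$.

The difficulty therefore lies entirely in the length of $\boldsymbol\beta$. The next two theorems are our main result.

**Theorem 1 (Convergence rate of PSCW).** For the logit link, uniformly in $1\le k\le n$,
$$\|\hat{\boldsymbol\beta}_k-\boldsymbol\beta\|=O_P(r_n)\qquad\text{and}\qquad\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|=O_P(r_n\log\lambda).$$

**Theorem 2 (Minimax lower bound).** Take the logit link, and fix $Q$ and an interior point $\boldsymbol\beta$ of $\mathcal B$. There is $c>0$ such that the following holds for all large $n$ and all $1\le k\le n$. With $\delta=cr_n$ and $\boldsymbol\beta'=(1+\delta)\boldsymbol\beta$, every estimator $\check{\boldsymbol\beta}$ satisfies
$$\max_{\mathbf b\in\{\boldsymbol\beta,\boldsymbol\beta'\}}\ \sup_{\boldsymbol\nu}\ P_{\mathbf b,\boldsymbol\nu}\big(\|\check{\boldsymbol\beta}-\mathbf b\|\ge\delta\tau/2\big)\ge\frac14 .\tag{2}$$
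The supremum is over deterministic sequences in $\mathcal A^n$ with at most $k$ groups.

**Remark 1.** Since $\omega$ is Lipschitz, $r_n(\boldsymbol\beta',k)\asymp r_n(\boldsymbol\beta,k)$. Hence $r_n$ is the exact local minimax rate. The lower bound allows $Q$ and $k$ to be known and uses deterministic intercepts. So neither an unknown covariate law nor dependence of the intercept on the past changes the rate.

**Remark 2.** The estimator $\hat{\boldsymbol\beta}$ does not use $k$. It is $\sqrt n$-consistent whenever $k=O(\sqrt n)$, and its error is always $O_P(n^{-(1-\omega)/2}\log^2n)$.

The other two links give the two extreme exponents.

**Theorem 3 (Complementary log-log and probit links).**

(a) For the complementary log-log link, there is a constant $C$ such that, uniformly in $k$,
$$\|\tilde\tau\tilde{\mathbf u}-\boldsymbol\beta\|=O_P\big(n^{-1/2}e^{C\log n/\log\log n}\big).$$
The conclusion of Theorem 2 holds with $\delta=cn^{-1/2}$.

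(b) For the probit link, there are a constant $C$ and an estimator, not depending on $k$, whose error is $O_P\{(n^{-1/2}+k/n)\log^Cn\}$. The conclusion of Theorem 2 holds with $\delta=c\{n^{-1/2}+k/(n\log^6n)\}$.

Finally, we insert $\hat{\boldsymbol\beta}$ into the moving block procedure of Li and Yang (2026b). For $1\le l\le n-w+1$, let $\hat\alpha_l\in[-\infty,\infty]$ solve
$$\sum_{i=l}^{l+w-1}\{y_i-\sigma(\mathbf x_i^\top\hat{\boldsymbol\beta}+\alpha)\}=0 .$$

**Corollary 1 (Estimation of the intercept bounds).** Take the logit link and let $w/\log n\to\infty$. Suppose that $\underline\beta_0=\min_i\nu_i$ and $\overline\beta_0=\max_i\nu_i$ are each attained on $w$ consecutive indices. Then, whatever the remaining intercepts are,
$$\big|\min_l\hat\alpha_l-\underline\beta_0\big|+\big|\max_l\hat\alpha_l-\overline\beta_0\big|=O_P\big(\sqrt{(\log n)/w}+r_n\log\lambda\big).$$

## 5 Conclusion

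We have determined the cost of intercept uncertainty in logistic regression over the whole range from one group to $n$ groups. Homogeneous windows are not needed for a polynomial rate. With unrestricted intercepts, the three standard binary links behave very differently: the rate is nearly parametric for the complementary log-log link, a slower power of $n$ for the logit link, and at best logarithmic for the probit link.

Some questions remain. We do not know whether the extra factor $\log\lambda$ for unknown $k$ can be removed, and Theorem 3 leaves subpolynomial gaps. The upper bounds use a known outer interval $\mathcal A$ and continuous covariates on a known bounded set. The finite-sample performance of PSCW has not been examined.

## A Proofs

The constants $c,C>0$ depend only on $\mathcal X,\mathcal A,\mathcal B,c_0,\psi$, and $L$ denotes a fixed power of $\log n$. They may change from line to line. We identify a distribution of $\nu$ with the corresponding distribution of $t=e^{-\nu}$. Powers $z^\gamma$ use the principal branch.

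### A.1 Auxiliary results

Fix $\mathbf b\in\mathcal B$. Take $\sqrt R$ analytic off $E\cup K$ and positive on $(-t_1,z_1)$, and set
$$\varphi(z)=\exp\Big\{\frac{\pi}{\ell(z_1,z_2)}\int_{z_1}^z\frac{dv}{\sqrt{R(v)}}\Big\}.$$
The integral is the Schwarz–Christoffel map of a half-plane onto a rectangle. By reflection, $\varphi$ is the classical conformal map of $\hat{\mathbb C}\setminus(E\cup K)$ onto the annulus with radii $\rho$ and $1$ (see Akhiezer, 1990). It has the following properties.

- Its boundary values on the two sides of $E$ are $e^{\pm i\vartheta}$.
- Its boundary values on the two sides of $K$ are conjugate and have modulus $\rho$.
- It increases from $\rho$ to $1$ on $[-t_1,z_1]$. It decreases from $-\rho$ to $-1$ along the real arc from $-t_2$ through $\infty$ to $z_2$.

By (1), $\max\{|\varphi(0)|,|\varphi(\infty)|\}=\rho^\omega$, and $|\varphi|<\rho^\omega$ on $(-\infty,0)$.

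Let $\varepsilon>0$ be small, with $[t_1,t_2]\subset(2\varepsilon,1/(2\varepsilon))$. Let $\Gamma$ be the boundary of the rectangle $[-1/\varepsilon,-\varepsilon]\times[-\varepsilon',\varepsilon']$. By compactness, we can choose $\varepsilon'>0$ and $\kappa<1$ so that $|\varphi|\le\kappa\rho^\omega$ on $\Gamma$ for every $\mathbf b\in\mathcal B$. Let $\mathcal D$ be the plane with this rectangle and $(-\infty,0]$ removed.

Suppose that $U$ is analytic on $\mathcal D\setminus E$ and continuous up to $\Gamma$ and up to each side of the negative axis. Suppose also that $U(\bar z)=\overline{U(z)}$, and that $zU(z)\to0$ at $0$ and at $\infty$. Deforming a counterclockwise contour around $E$ gives
$$\frac1{2\pi i}\oint_EU\,dz=\frac1\pi\Big(\int_0^\varepsilon+\int_{1/\varepsilon}^\infty\Big)\operatorname{Im}U(-r+i0)\,dr+O\big(\sup_\Gamma|U|\big).\tag{3}$$
We call the two ranges of integration the *cuts*.

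For $\gamma$ near $1$, the only possible zeros of $t+z^\gamma$ are $t^{1/\gamma}e^{\pm i\pi/\gamma}$. Hence there is $\gamma_0\in(0,1/2)$ such that, for $|\gamma-1|\le\gamma_0$ and $t\in[t_1,t_2]$, these zeros lie inside $\Gamma$ and $|t+z^\gamma|\ge c$ on $\Gamma$.

Define
$$\Lambda_m(f)=\frac1\pi\int_E f(z)\,\frac{\cos(m\vartheta)\sin^{2p}\vartheta}{\sqrt{(z-z_1)(z_2-z)}}\,dz,$$
so that $|\Lambda_m(f)|\le\sup_E|f|$. Let $S(z)=\sqrt{(z-z_1)(z-z_2)}$, analytic off $E$ with $S\sim z$ at infinity, and let $h=(-1/4)^p(\varphi-1/\varphi)^{2p}$. For $f$ analytic near $E$, collapsing the contour onto $E$ shows that
$$\Lambda_m(f)=\frac1{2\pi i}\oint_E\frac{f\,h\,\varphi^m}{S}\,dz .$$

**Lemma 1.** The following bounds hold uniformly in $\mathbf b\in\mathcal B$.

(a) For $m\ge2p$ and $t\in[t_1,t_2]$, we have $|\Lambda_m(1/(z+t))|\le C\rho^m$.

(b) Fix $c_1\in(0,1)$. For positive measures $H_1,H_2$ on $[t_1,t_2]$ with masses in $[c_1,1/c_1]$, put
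$$f_\gamma(z)=\int\frac{z^{\gamma-1}}{t+z^\gamma}\,dH_1(t)-\int\frac{t}{t+z^\gamma}\,dH_2(t).\tag{4}$$
There are $c,\gamma_0,m_0>0$, depending only on $c_1,\mathcal X,\mathcal A,\mathcal B$, such that for $|\gamma-1|\le\gamma_0$ and odd $m\ge m_0$,
$$|\Lambda_m(f_\gamma-f_1)|\ge c\,|\gamma-1|\,m^{-\gamma}\rho^{\omega m}.$$

*Proof.* (a) The function $\cos(m\vartheta)\sin^{2p}\vartheta$ is a linear combination, with bounded coefficients, of the functions $\cos(j\vartheta)$ with $|j-m|\le2p$. The function $T_j=\varphi^j+\rho^{2j}\varphi^{-j}$ has equal boundary values on the two sides of $K$. It is therefore analytic on $\hat{\mathbb C}\setminus E$, and $|T_j|\le2\rho^j$ on $K$. The residue theorem in the exterior of $E$ gives
$$\frac{1+\rho^{2j}}\pi\int_E\frac{\cos(j\vartheta)}{(z+t)|S|}\,dz=\frac1{2\pi i}\oint_E\frac{T_j\,dz}{(z+t)S}=-\frac{T_j(-t)}{S(-t)}.$$
The right side is $O(\rho^j)$, which proves (a).

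(b) We apply (3) to $U=(f_\gamma-f_1)h\varphi^m/S$. On the cuts, $f_1,h,\varphi,S$ are real, and
$$\operatorname{Im}f_\gamma(-r+i0)=\sin(\pi(\gamma-1))\,J(r),\qquad J(r)=\int\frac{t\,r^\gamma}{|t+r^\gamma e^{i\pi\gamma}|^2}\Big\{\frac{dH_1(t)}r-dH_2(t)\Big\}.$$
Choose $\varepsilon$ so small that, for all $\gamma\in[1/2,3/2]$,
$$J(r)\ge cr^{\gamma-1}\quad(r<\varepsilon),\qquad J(r)\le-cr^{-\gamma}\quad(r>1/\varepsilon).$$
Then choose $\varepsilon',\kappa,\gamma_0$ as above.

On both cuts, $(-1)^ph\ge c$, $S<0$ and $|S|\asymp1+r$. Since $m$ is odd, $\varphi^m$ is positive on the first cut and negative on the second. Thus $\operatorname{Im}U$ has the same sign on both cuts. Moreover, $|\varphi(-r)|\ge|\varphi(0)|e^{-Cr}$ on the first cut, and $|\varphi(-r)|\ge|\varphi(\infty)|e^{-C/r}$ on the second. After substituting $1/r$ for $r$ on the second cut, we see that the integral in (3) has modulus at least
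$$c|\gamma-1|\big(|\varphi(0)|^m+|\varphi(\infty)|^m\big)\int_0^\varepsilon r^{\gamma-1}e^{-Cmr}dr\ \ge\ c|\gamma-1|m^{-\gamma}\rho^{\omega m}.$$
On $\Gamma$ we have $|U|\le C|\gamma-1|\kappa^m\rho^{\omega m}$. For large $m_0$, the remainder in (3) is at most half of the main term. ∎

Call a function on $\mathcal X$ *regular* if it is bounded by $C$ and, for every $j$, is uniformly within $Ce^{-cj}$ of a polynomial of degree at most $j$. Bernstein's approximation theorem for analytic functions of one variable shows that $F(\mathbf x^\top\mathbf b+\nu)$ and $e^{-\mathbf x^\top\mathbf b}$ are regular, uniformly in $\mathbf b\in\mathcal B$ and $\nu\in\mathcal A$. Products of a fixed number of regular functions are regular, and so are averages.

**Lemma 2.** Let $(\mathbf x_i,Z_i)_{i\le n'}$, with $n'\asymp n$, be adapted to a filtration $(\mathcal G_i)$. Suppose that $\mathbf x_i\sim Q$ is independent of $\mathcal G_{i-1}$, that $|Z_i|\le C$, and that each $g_i(\mathbf x)=\mathbb E[Z_i\mid\mathcal G_{i-1},\mathbf x_i=\mathbf x]$ is regular. Let $\hat g$ be the polynomial fit, and let $\bar g$ be the average of the $g_i$.

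There is an event $\Omega_n$, depending only on the covariates and with probability tending to one, such that
$$\mathbb E\big[1_{\Omega_n}\|\hat g-\bar g\|_\infty^2\big]\le\frac Ln,\qquad \mathbb E\Big[1_{\Omega_n}\Big(\int_{\mathcal X}W(\hat g-\bar g)\,d\mathbf x\Big)^2\Big]\le\frac Cn$$
for every $\mathcal G_0$-measurable function $W$ with $|W|\le1$. On $\Omega_n$, changing $k$ of the responses by at most $1$ changes $\hat g$ by at most $Lk/n$ in supremum norm.

*Proof.* We condition on $\mathcal G_0$. For a polynomial $q$ of degree at most $j$, with $j\ge1$, Markov's inequality on a convex body states that $\|\nabla q\|_\infty\le Cj^2\|q\|_\infty$ (Wilhelmsen, 1974). Hence $|q|\ge\|q\|_\infty/2$ on a subset of $\mathcal X$ of volume at least $cj^{-2p}$, and so
$$\|q\|_\infty\le Cj^p\|q\|_{L^2(Q)}.$$

Let $q_1,q_2,\dots$ be orthonormal polynomials in $L^2(Q)$, ordered by degree. Let $\mathbf q=(q_1,\dots,q_d)^\top$ collect those of degree at most $D$. Then $d$ and $\sup_{\mathcal X}\|\mathbf q\|$ are at most $L$. Write $Q_{n'}$ for the empirical law of the covariates, and put $\hat\Sigma=Q_{n'}(\mathbf q\mathbf q^\top)$. Since $\mathbb E\|\hat\Sigma-I\|^2\le L/n$, the event $\Omega_n=\{\|\hat\Sigma-I\|\le n^{-1/4}\}$ has probability tending to one.

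By regularity, $\bar g=\sum_lc_lq_l$ with $|c_l|\le Ce^{-c\deg q_l}$. Its truncation $\bar g_D$ to $l\le d$ therefore satisfies $\|\bar g-\bar g_D\|_\infty\le C/n$. We have $\hat g-\bar g_D=\mathbf q^\top\hat\Sigma^{-1}\boldsymbol\xi$, where
$$\boldsymbol\xi=\frac1{n'}\sum_i\{\mathbf q(\mathbf x_i)Z_i-Q(\mathbf qg_i)\}-\sum_{l\le d}c_l\,(Q_{n'}-Q)(\mathbf qq_l).$$
The first sum is a martingale. In the second, we use the deterministic bound on $|c_l|$ and Minkowski's inequality. For every fixed vector $\mathbf v$, this gives
$$\{\mathbb E(\mathbf v^\top\boldsymbol\xi)^2\}^{1/2}\le\frac{C\|\mathbf v\|}{\sqrt n}\Big(1+\sum_le^{-c\deg q_l}\|q_l\|_\infty\Big)\le\frac{C\|\mathbf v\|}{\sqrt n}.$$
In particular $\mathbb E\|\boldsymbol\xi\|^2\le L/n$, which proves the first bound.

For the second bound, take $\mathbf v=\int W\mathbf q\,d\mathbf x$. Assumption 2 gives $\|\mathbf v\|\le C$. On $\Omega_n$, we have $|\mathbf v^\top\hat\Sigma^{-1}\boldsymbol\xi-\mathbf v^\top\boldsymbol\xi|\le Cn^{-1/4}\|\boldsymbol\xi\|$, and the bound follows. The last assertion follows from $\|\hat\Sigma^{-1}\|\le2$ and $\sup\|\mathbf q\|\le L$. ∎

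### A.2 Proofs of the main results

**Proof of Proposition 1.** Let $G$ be the empirical distribution of $\nu_1,\dots,\nu_{2N}$. Lemma 2 applies with $\bar g=F_{\boldsymbol\beta,G}$. Integration by parts gives
$$-\int\bar g\,\nabla\psi\,d\mathbf x=\boldsymbol\beta\iint F'(\mathbf x^\top\boldsymbol\beta+\nu)\psi(\mathbf x)\,dG(\nu)\,d\mathbf x,$$
and the double integral is at least $c$. Hence $\|\tilde{\mathbf u}-\mathbf u\|=O_P(n^{-1/2})$. Since $(\tau,G)$ is a candidate in the minimization of Step 1,
$$\|F_{\tilde\tau\tilde{\mathbf u},\tilde G}-F_{\tau\tilde{\mathbf u},G}\|_\infty=O_P(L/\sqrt n).\tag{5}$$

Now take the logit or the complementary log-log link. Suppose that $\int F(bs+\nu)\,dG=\int F(b's+\nu)\,dG'$ for all $s$ in an interval. By analyticity, the equality holds on $\mathbb R$. As $s\to-\infty$, its two sides have orders $e^{bs}$ and $e^{b's}$, so $b=b'$. The sets of directions, lengths and mixing distributions are compact. Thus (5) implies $\tilde\tau-\tau=o_P(1)$.

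For the logit link, put $z=e^{\tilde\tau\tilde{\mathbf u}^\top\mathbf x}$ and $\gamma=\tau/\tilde\tau$. The map $g\mapsto g/z-(1-g)$ sends $F_{\tau\tilde{\mathbf u},G}$ to the function $f_\gamma$ in (4) with $H_1=H_2=G$. It sends $F_{\tilde\tau\tilde{\mathbf u},\tilde G}$ to the function $\tilde f_1$ defined in the same way from $\tilde G$.

By (5), $\Lambda_m(f_\gamma-\tilde f_1)=O_P(L/\sqrt n)$. By Lemma 1(a), $\Lambda_m(f_1)$ and $\Lambda_m(\tilde f_1)$ are $O(\tilde\rho^m)$. Lemma 1(b) now gives
$$|\gamma-1|\le Cm^2\tilde\rho^{-\tilde\omega m}\{\tilde\rho^m+O_P(L/\sqrt n)\}.$$
Take an odd $m$ with $\tilde\rho^m\asymp n^{-1/2}$. The result follows because $\max_{\mathcal B}\omega<1$. ∎

**Proof of Theorem 1.**

*The weights.* With $\Lambda_m$ computed at $b\tilde{\mathbf u}$, a change of variables gives
$$\int_{\mathcal X} W_{m,b}(\mathbf x)f(e^{b\tilde{\mathbf u}^\top\mathbf x})\,d\mathbf x=\Lambda_m(f).$$
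We also have
$$|W_{m,b}|\le C,\qquad\int_{\mathcal X}|W_{m,b}-W_{m,b'}|\,d\mathbf x\le Cm|b-b'|^{1/2}.\tag{6}$$
To prove (6), write $z=z_1+(z_2-z_1)\sin^2(\alpha/2)$ with $0\le\alpha\le\pi$. Then $\vartheta$ and $\sin\vartheta/\sin\alpha$ are smooth in $(\alpha,z_1,z_2)$. So $\operatorname{vol}(s)W_{m,b}$ equals $\sin^{2p-1}\alpha$ times a bounded function of $(\alpha,b,z_1,z_2)$ whose first derivatives are $O(m)$. For fixed $s$, the angle $\alpha$ is Hölder continuous of order $1/2$ in $b$. This proves the second bound.

Let $\operatorname{dist}(s)$ be the distance from $s$ to the ends of its range. Then $\sin^2\alpha\le C\operatorname{dist}(s)$. The set $\mathcal X$ contains the convex hull of a fixed ball and any of its points, so $\operatorname{vol}(s)\ge c\operatorname{dist}(s)^{p-1}$. This proves the first bound.

*Expansion of the score.* In what follows, $m$ is odd, $m_0\le m\le m(n)\le C\log n$, and $b\in\mathcal W$. All remainders are uniform in $m$ and $b$. We work on an event of probability tending to one on which
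$$\tau\in\mathcal W,\qquad \sup_{b\in\mathcal W}\|b\tilde{\mathbf u}-\boldsymbol\beta\|\le\frac3{\log n},\qquad c\le\frac1N\sum_i y_i^-\le1-c.$$
Proposition 1 and the martingale law of large numbers provide such an event. Since $\rho$ and $\omega$ are Lipschitz, the values of $\rho^m$ at $b\tilde{\mathbf u}$, $\tilde\tau\tilde{\mathbf u}$ and $\boldsymbol\beta$ agree up to constant factors. The same is true of $\rho^{\omega m}$. With $\gamma=\tau/b$, we also have $m^{-\gamma}\asymp1/m$.

Apply Lemma 2 to $(\mathbf x_i^+,Z_i(b))$, with $\mathcal G_{i-1}=\mathcal F_{2N+2i-1}$ for $i\le N$ and $\mathcal G_N=\mathcal F_n$. The average regression function is
$$\bar g_b(\mathbf x)=\frac1N\sum_i\Big[(1-y_i^-)\,\sigma(\mathbf x^\top\boldsymbol\beta+\nu_i^+)\,e^{-b\tilde{\mathbf u}^\top\mathbf x}-y_i^-e^{-b\tilde{\mathbf u}^\top\mathbf x_i^-}\{1-\sigma(\mathbf x^\top\boldsymbol\beta+\nu_i^+)\}\Big].$$
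Replacing $\boldsymbol\beta$ by $\tau\tilde{\mathbf u}$ changes it by $O_P(n^{-1/2})$. The result is $f_\gamma(e^{b\tilde{\mathbf u}^\top\mathbf x})$ as in (4), where $t_i^\pm=e^{-\nu_i^\pm}$ and
$$H_1=\frac1N\sum_i(1-y_i^-)\,\delta_{t_i^+},\qquad H_2=\frac1N\sum_iy_i^-e^{-b\tilde{\mathbf u}^\top\mathbf x_i^-}\delta_{t_i^+}.$$
Both masses are bounded above and away from zero. Put $\Delta_b=\hat g_b-\bar g_b$ and $\zeta_m(b)=\int W_{m,b}\Delta_b\,d\mathbf x$. Then
$$\Psi_m(b)=\Lambda_m(f_\gamma-f_1)+\Lambda_m(f_1)+\zeta_m(b)+O_P(n^{-1/2}).\tag{7}$$

*The bias.* Compare
$$f_1(z)=\frac1N\sum_i\frac{1-y_i^--y_i^-t_i^+e^{-b\tilde{\mathbf u}^\top\mathbf x_i^-}}{z+t_i^+}\qquad\text{with}\qquad V(z)=\frac1N\sum_i\frac{1-y_i^--y_i^-t_i^-e^{-\boldsymbol\beta^\top\mathbf x_i^-}}{z+t_i^-}.$$
Fewer than $k$ pairs have $t_i^+\ne t_i^-$. Applying Lemma 1(a) term by term, we obtain
$$|\Lambda_m(f_1-V)|\le C\rho^m\big(k/n+\|b\tilde{\mathbf u}-\boldsymbol\beta\|\big).$$
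Because $1-\sigma(s)=\sigma(s)e^{-s}$, both $V(z)$ and $V'(z)$ are averages of bounded martingale differences. On a fixed compact subinterval of $(0,\infty)$ that contains every $E$, it follows that
$$\sup|V|\le C\int(|V|+|V'|)\,dz=O_P(n^{-1/2}).$$
Therefore
$$|\Lambda_m(f_1)|\le C\rho^m(k/n+|b-\tau|)+O_P(n^{-1/2}).$$

Now use $|\Psi_m(\hat b_m)|\le|\Psi_m(\tau)|$. The first term in (7) vanishes at $b=\tau$. At $b=\hat b_m$, Lemma 1(b) bounds its modulus below by $cm^{-1}\rho^{\omega m}|\hat b_m-\tau|$. For large $m_0$, this absorbs the term $C\rho^m|\hat b_m-\tau|$. Also, $\rho^mk/n\le Cn^{-1/2}$ when $m\ge m(k)$. Hence, for $m(k)\le m\le m(n)$,
$$|\hat b_m-\tau|\le Cm\rho^{-\omega m}\big\{|\zeta_m(\hat b_m)|+|\zeta_m(\tau)|+O_P(n^{-1/2})\big\}.\tag{8}$$

*The noise.* The polynomial fit is linear in the responses, and Lemma 2 also applies to the first two derivatives of $Z_i(b)$ in $b$. Integrating the resulting bounds over $[\tau_1,\tau_2]$, as we did for $V$, gives
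$$\sup_b\big(\|\Delta_b\|_\infty+\|\partial_b\Delta_b\|_\infty\big)=O_P(L/\sqrt n).$$
By (6),
$$\zeta_m(b)=O_P(L/\sqrt n),\qquad|\zeta_m(b)-\zeta_m(\tau)|\le|b-\tau|^{1/2}\,O_P(L/\sqrt n).$$
Since $\rho^{-m}\le C\sqrt n$, the first bound and (8) show that $\hat b_m-\tau=O_P(n^{-c})$. The second bound then gives $\zeta_m(\hat b_m)=\zeta_m(\tau)+o_P(n^{-1/2})$. So, uniformly for odd $m\in[m(k),m(n)]$,
$$|\hat b_m-\tau|\le Cm\rho^{-\omega m}\big\{|\zeta_m(\tau)|+O_P(n^{-1/2})\big\}.\tag{9}$$
The integer $m(k)$ is $\mathcal G_0$-measurable, so Lemma 2 gives $\zeta_{m(k)}(\tau)=O_P(n^{-1/2})$. Moreover, $m(k)\asymp\log\lambda$ and $\rho^{-m(k)}\asymp\lambda$. Together with Proposition 1, this proves the first assertion.

*Unknown $k$.* Lemma 2 and $\sum_m m^{-4/3}<\infty$ give $\sup_mm^{-2/3}|\zeta_m(\tau)|=O_P(n^{-1/2})$. Fix $\epsilon>0$. By (9), there is $M$ such that, for large $n$ and with probability at least $1-\epsilon$,
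$$|\hat b_m-\tau|\le Mm^{-1/3}d_m\qquad\text{for all odd }m\in[m(k),m(n)].$$
Let $m^*$ be the smallest odd integer that is at least $\max\{m(k),(2M)^3\}$. For large $n$, we have $m^*\le m(n)$. On the event above, $|\hat b_m-\tau|\le d_m/2$ for all odd $m\in[m^*,m(n)]$. Since $d_m$ increases, $m^*$ satisfies the selection rule, and so $\hat m\le m^*$. Consequently,
$$|\hat b_{\hat m}-\tau|\le\tfrac32d_{m^*}\le C_M\,r_n\log\lambda,$$
where $C_M$ does not depend on $n$ or $k$. ∎

**Proof of Theorem 2.** Put $\gamma=1+\delta$, where $\delta=c_2r_n$ and $c_2$ is a small constant. For large $n$, we have $\delta\le\gamma_0$ and $\gamma\boldsymbol\beta\in\mathcal B$.

*Reduction.* Consider two models, with slopes $\boldsymbol\beta$ and $\gamma\boldsymbol\beta$, in which the intercepts are i.i.d. Suppose that each has at most $k$ groups with probability $1-o(1)$. Suppose also that their marginal regression functions differ by at most $Cc_2n^{-1/2}$ on $\mathcal X$.

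These functions are bounded away from $0$ and $1$, so the Kullback–Leibler divergence between the two laws of the sample is at most $Cc_2^2$. For small $c_2$, their total variation distance is at most $1/4$. The two error probabilities of any test then sum to at least $3/4$. An estimator violating (2) would give a test for which this sum is at most $1/2+o(1)$. It is thus enough to construct two such models.

If $k<\sqrt n$, then $r_n\asymp n^{-1/2}$, and a common constant intercept suffices. Now let $k\ge\sqrt n$ and $\eta=k/(4n)$. If a mixing distribution has an atom of mass $1-\eta$, the number of groups is at most one plus twice a $\mathrm{Binomial}(n,\eta)$ variable. By Chebyshev's inequality, this exceeds $k$ with probability $O(1/k)$.

*Approximation.* Compute $E$ and $\varphi$ at $\boldsymbol\beta$, and put $z=e^{\mathbf x^\top\boldsymbol\beta}$. Under the slope $\gamma\boldsymbol\beta$, let $t=e^{-\nu}$ have the law $G_0$ that puts mass $1-\eta$ at $t_1$ and spreads mass $\eta$ uniformly over $[t_1,t_2]$. Define
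$$f(z)=\int\Big(\frac t{t+z^\gamma}-\frac t{t+z}\Big)dG_0(t),\qquad B(z)=\Big\{z+\frac{t_1+t_2}2+\sqrt{(z+t_1)(z+t_2)}\Big\}^2,$$
where the root is analytic off $K$ and asymptotic to $z$. Then $|B(z)|\asymp(1+|z|)^2$. The function
$$g(z)=\frac{B(z)f(z)}z=B(z)\int\frac{t\,(1-z^\delta)}{(t+z^\gamma)(t+z)}\,dG_0(t)$$
is bounded and analytic on $\mathcal D$, and it is $O(\delta)$ on $\Gamma\cup E$. The computation of imaginary parts in Lemma 1(b) bounds $|\operatorname{Im}g(-r+i0)|$ by $C\delta r^{\delta}$ on the first cut and by $C\delta r^{-\delta}$ on the second. Both bounds are at most $C\delta$.

Expand $g=\sum_{j\ge0}g_j\cos(j\vartheta)$ on $E$. Then $|g_0|\le C\delta$. For $j\ge1$, formula (3) applies because $\varphi'=O(z^{-2})$ at infinity. It gives
$$|g_j|=\frac1\pi\Big|\oint_Eg\,\varphi^{j-1}\varphi'\,dz\Big|\le C\delta\int_{\rm cuts}|\varphi|^{j-1}|\varphi'|\,dr+C\delta\kappa^j\rho^{\omega j}\le\frac{C\delta\rho^{\omega j}}j,$$
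where the last step uses the monotonicity of $|\varphi|$ on each cut.

The function $g^{[m]}=\sum_{j\le m}g_j(\varphi^j+\varphi^{-j})/2$ has equal boundary values on the two sides of $E$, so it is analytic on $\hat{\mathbb C}\setminus K$. Summing the coefficient bounds gives
$$\sup|g^{[m]}|\le\frac{C\delta\rho^{-(1-\omega)m}}m,\qquad\sup_E|g-g^{[m]}|\le\frac{C\delta\rho^{\omega m}}m.\tag{10}$$

*The second mixing distribution.* The function $zg^{[m]}/B$ is analytic off $K$, continuous up to each side of $K$, and zero at infinity. Cauchy's formula gives
$$\frac{z\,g^{[m]}(z)}{B(z)}=\int_{t_1}^{t_2}\frac t{t+z}\,\mu(t)\,dt,\qquad\mu(t)=\frac1\pi\operatorname{Im}\frac{g^{[m]}}B(-t+i0).$$
Setting $z=0$ shows that $\int\mu\,dt=0$.

Take $m=\lceil\log\lambda/\log(1/\rho)\rceil$. Since $\lambda\asymp k/\sqrt n$, the bounds (10) become
$$\|\mu\|_\infty\le Cc_2\frac kn,\qquad\sup_{z\in E}\Big|f(z)-\int\frac{t\,\mu(t)}{t+z}\,dt\Big|\le\frac{Cc_2}{\sqrt n}.$$
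For small $c_2$, the first bound shows that $G_1=G_0+\mu(t)\,dt$ is a probability measure with an atom of mass $1-\eta$. The second shows that the regression functions under $(\gamma\boldsymbol\beta,G_0)$ and $(\boldsymbol\beta,G_1)$ differ by at most $Cc_2n^{-1/2}$. These are the required models. ∎

**Proof of Theorem 3.** (a) The lower bound follows from the reduction above with a constant intercept.

For the upper bound, put $z=e^{\tilde\tau\tilde{\mathbf u}^\top\mathbf x}$ and $\gamma=\tau/\tilde\tau$. The proof of Proposition 1 shows that $\gamma=1+o_P(1)$. Redefine
$$f_\gamma(z)=\int\exp(-e^\nu z^\gamma)\,dG(\nu),$$
and define $\tilde f_1$ in the same way from $\tilde G$. By (5), $\sup_E|f_\gamma-\tilde f_1|=O_P(L/\sqrt n)$.

Let $\chi$ be the inverse Joukowski map of $\hat{\mathbb C}\setminus E$ onto the unit disc, with $\chi(\infty)=0$. The functional
$$\Lambda_m^\circ(f)=\frac1{2\pi i}\oint_E\frac{f\chi^m}S\,dz$$
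is half the $m$th Chebyshev coefficient of $f$ on $E$. It is bounded by $\sup_E|f|$ and vanishes on polynomials of degree less than $m$. Taylor's theorem therefore gives $|\Lambda_m^\circ(f_1)|+|\Lambda^\circ_m(\tilde f_1)|\le C^m/m!$.

Deform the contour to the ellipse with foci $z_1,z_2$ that passes through $-\varepsilon$, slit along $[-\varepsilon,0]$. On the slit,
$$\operatorname{Im}f_\gamma(-r+i0)=\int\exp(-e^\nu r^\gamma\cos\pi\gamma)\,\sin\{e^\nu r^\gamma\sin(\pi(\gamma-1))\}\,dG(\nu).$$
For small $\varepsilon$ and $|\gamma-1|\le1/2$, this has constant sign and modulus at least $c|\gamma-1|r^\gamma$. The factor $\chi^m/S$ also has constant sign there, and $|\chi(-r)|\ge|\chi(0)|e^{-Cr}$. The ellipse contributes at most $C|\gamma-1|\,|\chi(-\varepsilon)|^m$, where $|\chi(-\varepsilon)/\chi(0)|\le1-c$. Hence, for large $m$,
$$c|\gamma-1|\,m^{-3}|\chi(0)|^m\le|\Lambda_m^\circ(f_\gamma-f_1)|\le C^m/m!+O_P(L/\sqrt n).$$
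Taking $m=\lceil\log n/\log\log n\rceil$, for which $C^m/m!=n^{-1+o(1)}$, proves (a).

(b) *Upper bound.* Let $\hat g_2$ be the polynomial fit of $y_i^-y_i^+$ on $(\mathbf x_i^-,\mathbf x_i^+)\in\mathcal X^2$. For the analysis only, whenever $\nu_i^+\ne\nu_i^-$, replace $y_i^+$ by a fresh Bernoulli variable with mean $\Phi(\boldsymbol\beta^\top\mathbf x_i^++\nu_i^-)$. This changes fewer than $k$ responses.

Lemma 2 applies to the modified data on $\mathcal X^2$, with a filtration that advances one pair at a time. Together with Proposition 1, it shows that $\hat g_2$ is uniformly within $O_P\{L(n^{-1/2}+k/n)\}$ of
$$\bar g_2(\mathbf x,\mathbf x')=\frac1N\sum_i\Phi(\tau s+\nu_i^-)\,\Phi(\tau s'+\nu_i^-),\qquad s=\tilde{\mathbf u}^\top\mathbf x,\quad s'=\tilde{\mathbf u}^\top\mathbf x'.$$
Let $\partial$ and $\partial'$ denote differentiation along $\tilde{\mathbf u}$ in $\mathbf x$ and $\mathbf x'$. The function $Y=\partial\partial'\bar g_2$ satisfies $Y\ge c$ and $(\partial-\partial')Y=-\tau^2(s-s')Y$. Therefore
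$$\tau^2=-\frac{\iint\psi(\mathbf x)\psi(\mathbf x')\,(s-s')\,(\partial-\partial')Y\,d\mathbf x\,d\mathbf x'}{\iint\psi(\mathbf x)\psi(\mathbf x')\,(s-s')^2\,Y\,d\mathbf x\,d\mathbf x'} .$$
After integration by parts, the numerator and the denominator are integrals of $\bar g_2$ against known bounded functions. The denominator is at least $c$. Substitute $\hat g_2$ for $\bar g_2$, truncate the ratio to $[\tau_1^2,\tau_2^2]$, and multiply its square root by $\tilde{\mathbf u}$. This estimator has the stated error.

*Lower bound.* If $k\le\sqrt n\log^6n$, a constant intercept suffices. Otherwise, put $\eta=k/(4n)$ and $m=\lceil\log n\rceil$, and let $\gamma=1+\delta$ with $0<\delta\le c_2\eta/m^6$. Let $G_0$ put mass $1-\eta$ at $a_1$ and spread mass $\eta$ uniformly over $\mathcal A$. For independent $\nu\sim G_0$ and $\xi\sim N(0,1)$, put $\nu^*=\gamma\nu+\sqrt{\gamma^2-1}\,\xi$. Then
$$\mathbb E\,\Phi(\gamma s+\nu^*)=\mathbb E\,\Phi(s+\nu)\qquad\text{for all }s.$$

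Let $\mathcal L_j$ be the orthonormal Legendre polynomials on $\mathcal A$, and set
$$\mu=\sum_{j=1}^m\{\mathbb E\mathcal L_j(\nu^*)-\mathbb E\mathcal L_j(\nu)\}\,\mathcal L_j .$$
The signed measure $G_1=G_0+\mu\,d\nu$ has total mass one and the same first $m$ moments as $\nu^*$. Markov's inequality gives $\sup_{\mathcal A}|\mathcal L_j^{(r)}|\le C\sqrt j\,(Cj^2)^r$. Also,
$$\mathbb E[\nu^*-\nu\mid\nu]=\delta\nu,\qquad|\nu^*-\nu|\le C\sqrt\delta\,(1+|\xi|),\qquad\delta m^4\le1.$$
Taylor expansion of $\mathcal L_j$ about $\nu$ therefore bounds the $j$th coefficient of $\mu$ by $C\delta j^{9/2}$. Thus $\|\mu\|_\infty\le C\delta m^6$. For small $c_2$, it follows that $G_1$ is a probability measure with an atom of mass $1-\eta$.

Finally, $\|\Phi^{(m+1)}\|_\infty\le C\sqrt{m!}$, and $\mathbb E|\nu^*|^{m+1}\le C^{m+1}$ because $\delta m\le1$. Taylor's theorem and the matching of moments give, for large $n$,
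$$\sup_s\Big|\int\Phi(\gamma s+\nu)\,dG_1-\int\Phi(s+\nu)\,dG_0\Big|\le\frac{C^m}{\sqrt{m!}}\le\frac1n .$$
The reduction in the proof of Theorem 2 now applies to $(\boldsymbol\beta,G_0)$ and $(\gamma\boldsymbol\beta,G_1)$. ∎

**Proof of Corollary 1.** By Azuma's inequality and a union bound, with probability at least $1-2/n$, every block average of $y_i-\sigma(\mathbf x_i^\top\boldsymbol\beta+\nu_i)$ has modulus at most $2\sqrt{(\log n)/w}$. Put
$$\epsilon_n=C\{\sqrt{(\log n)/w}+\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|\},$$
which is $o_P(1)$ by Theorem 1.

Each block score is decreasing in $\alpha$, and $\sigma'$ is bounded away from zero on compact sets. For large $C$, on the event above and when $\epsilon_n\le1$, every block score is negative at $\alpha=\overline\beta_0+\epsilon_n$. The score of a block on which $\nu_i=\overline\beta_0$ is positive at $\alpha=\overline\beta_0-\epsilon_n$. Hence $|\max_l\hat\alpha_l-\overline\beta_0|\le\epsilon_n$. The minimum is handled in the same way, and Theorem 1 gives the stated rate. ∎
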